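\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\tr}{{\rm tr}}

\begin{document}
\title{Event-triggered bipartite consensus of lossless linear agents on switching graphs: a converse theorem for integral-type triggers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Triggering conditions for distributed consensus are normally derived as sufficient conditions. In this paper, we prove that an explicit integral-type condition is also necessary. We consider identical linear agents under the standard model-based protocol on switching undirected signed graphs of bounded weighted degree. The triggering rule must use unlabeled relative information, have a positive minimum inter-event time (MIET), allow early broadcasts, and be restartable at a broadcast; no formula or regularity is assumed. If the agents have no stable modes, such a rule bounds the mean-square disagreement independently of the network if and only if it never waits longer than the integral trigger of some conserved quadratic form. For controllable single-input lossless agents of order at least two with the passive gain, one violation of this trigger already destroys consensus on some finite, uniformly jointly connected network, while tightening the trigger by any factor below one guarantees consensus when the gaps between broadcasts are bounded. For these agents we also find the exact supremum of the MIET.
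\end{abstract}

\begin{IEEEkeywords}
bipartite consensus, integral-based event-triggered control, converse theorem, minimum inter-event time, switching graphs.
\end{IEEEkeywords}

\section{Introduction}
In the consensus problem for multi-agent systems (MASs), agents try to agree by exchanging information with their neighbors. When the interaction graph has both cooperative and antagonistic edges and is structurally balanced, the natural goal is bipartite consensus, in which two groups approach opposite trajectories \cite{A}. Event-triggered control reduces the communication needed for either goal by letting each agent decide when to broadcast \cite{DFJ,NGC}.

Much of this literature is a search for rules that let an agent stay silent longer. Static thresholds \cite{DFJ,NC} were followed by dynamic thresholds \cite{G,YLDJ}, by rules with a designable minimum inter-event time (MIET) \cite{BN}, and by performance barriers \cite{OC}. Integral-based triggers were introduced in \cite{MGM} and carried over to linear MASs in \cite{ZLW}. Chung, Trinh and Choi \cite{CTC} used such a trigger to obtain bipartite consensus together with a positive MIET on a fixed graph, and pointed out the tension between long silences and convergence.

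All these results give sufficient conditions. They leave open whether a rule of an entirely different form could wait longer still. We show that, for a broad class of rules which are required to work on switching graphs, there is an exact limit, and that it is an integral trigger. For agents $\dot x_i=Ax_i+Bu_i$ with $A^TP+PA=0$ and gain $K=B^TP$, it is the case $\theta=1$ of
\begin{equation}\label{E-intro}
\sum_{0<t^i_k\le t}\|e_i(t^i_k-)\|_P^2+\|e_i(t)\|_P^2
\le\theta\int_0^t\sum_j|w_{ij}|\,\big\|K\big(\hat x_i-\sgn(w_{ij})\hat x_j\big)\big\|^2ds .
\end{equation}
Here $t_k^i$ are the broadcast times of agent $i$, $\hat x_i$ is its estimated state and $e_i=\hat x_i-x_i$.

The rules we consider are the same for all agents, see the weights and relative estimates of the neighbors but not their names, and have a positive MIET. They set deadlines, so that an agent may always broadcast early. A rule is \emph{restartable} if whatever it permits at the beginning is also permitted after a broadcast. Graphs are undirected, have weighted degree at most $d$, and may switch. Both switching and early broadcasts are used in our necessity proofs. We make no claim about a rule designed for one fixed graph.

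The closest results in spirit are the converse passivity theorems \cite{CH,S,KS}; see also \cite{JN} for a passage from additive Lyapunov functions to dissipativity. In a converse passivity theorem the destabilizing environment is an arbitrary passive system. Here it must consist of copies of the agent itself, all obeying the same unknown and possibly discontinuous rule. The signed graphs of \cite{CTC} provide such an environment, because \emph{the two ends of an antagonistic edge receive the same relative signal}. Hence any behavior of one agent can be reproduced exactly by almost all agents of a large network. Section IV shows that our characterization of bounded rules fails without antagonistic edges.

\textit{Statement of contributions:}
\begin{enumerate}
\item For arbitrary $A,B,K$ and every rule in the above class, the worst-case energy per agent that the protocol can inject into a network equals the supremum of an explicit integral over the behaviors of a single agent (Theorem \ref{T-exact}).
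\item If $A$ has no stable eigenvalue, a restartable rule bounds the mean-square disagreement independently of the network if and only if it obeys the integral trigger of some conserved quadratic form (Theorem \ref{T-bounded}). The matrices $B$ and $K$ are arbitrary, and single integrators are included.
\item Let $(A,B)$ be controllable and single-input of order $n\ge2$, with $A^TP+PA=0$, $P>0$ and $K=B^TP$. For a restartable rule to give consensus on all uniformly jointly connected networks, with bounded gaps between broadcasts, \eqref{E-intro} is necessary with $\theta=1$ and sufficient with any $\theta<1$ (Theorems \ref{T-consensus} and \ref{T-sufficient}). No uniformity in the network size is required here. The supremum of the MIET is given by a controllability Gramian, even among rules that are not restartable (Corollary \ref{C-MIET}).
\end{enumerate}
The sufficiency statement is an energy argument close to those in \cite{NC,YLDJ,BN}, and consensus of neutrally stable agents under joint connectivity was studied in \cite{SH,CWL}. For integrators, sampling intervals shorter than the inverse degree are a familiar sufficient condition \cite{LLJC}. Our main contribution is the necessity, which to our knowledge is new.

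Section II fixes the model and defines triggering rules. Section III contains the results and their proofs. Section IV gives examples, including the exact threshold for the trigger of \cite{CTC} for integrators on switching graphs. Section V concludes.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also on $(\R^n)^N$, and $\|v\|_Q^2=v^TQv$ for $Q>0$. An $n\times n$ matrix acts on $(\R^n)^N$ componentwise. If $A$ is skew-symmetric, then $t\mapsto e^{At}$ is almost periodic. In particular, for every $\eta>0$ the set $\{t:\|e^{At}-I\|<\eta\}$ meets every sufficiently long interval.

\subsection{Graphs}
Fix $d>0$ throughout. A \emph{network} consists of a finite number $N$ of agents, signs $\sigma_i\in\{\pm1\}$, and right-continuous piecewise constant weights $w_{ij}(t)=w_{ji}(t)$, with finitely many switches in bounded intervals, such that
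\[
w_{ii}=0,\qquad \sigma_i\sigma_jw_{ij}\ge0,\qquad \sum_j|w_{ij}|\le d .
\]
Thus the graph is structurally balanced with a fixed bipartition. The network is \emph{uniformly jointly connected} if there are $T_0,\varepsilon_0>0$ with the following property. For every $t\ge0$, the edges with $|w_{ij}|\ge\varepsilon_0$ throughout some subinterval of $[t,t+T_0]$ of length $\varepsilon_0$ form a connected graph.

\subsection{Problem formulation}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $K\in\R^{m\times n}$. Agent $i$ broadcasts at times $0=t^i_0<t^i_1<\cdots$, finitely many in each bounded interval. Between broadcasts its estimate is $\hat x_i(t)=e^{A(t-t_k^i)}x_i(t^i_k)$, and this estimate is available to its current neighbors. We use the protocol of \cite{CTC},
\begin{equation}\label{E-system}
\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_j|w_{ij}|\Delta_{ij},\qquad \Delta_{ij}=\sgn(w_{ij})\hat x_j-\hat x_i .
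\end{equation}
Put $e_i=\hat x_i-x_i$, $z_i=\sigma_ix_i$, $\hat z_i=\sigma_i\hat x_i$, $\delta_i=z_i-\frac1N\sum_jz_j$ and
\[
V_Q=\sum_i\|\delta_i\|_Q^2,\qquad V=V_I .
\]
Bipartite consensus means $V(t)\to0$. On every edge $\sigma_i\Delta_{ij}=\hat z_j-\hat z_i$. Hence $y_i(t):=e^{-At}z_i(t)$ satisfies
\begin{equation}\label{E-y}
\dot y_i=e^{-At}BKe^{At}\sum_j|w_{ij}|(\hat y_j-\hat y_i),
\end{equation}
where $\hat y_i$ is the value of $y_i$ at its last broadcast. The sum $\sum_iy_i$ is constant. Adding one vector to all the $y_i$ changes neither $\Delta_{ij}$ nor $e_i$. We set
\[
G(t)=\int_0^te^{-As}BKe^{As}ds .
\]

We now describe what a single agent sees and does.

\begin{defn}
An \emph{input} of length $T>0$ assigns to each $t\in[0,T)$ a finite, possibly empty, unordered list of pairs $(a_\ell,\Delta_\ell)$ with $a_\ell>0$ and $\sum_\ell a_\ell\le d$. On each interval of a finite partition of $[0,T)$ into half-open intervals, the list must have the form $(a_\ell,e^{At}v_\ell)$ with $a_\ell,v_\ell$ constant. A \emph{history} is an input together with a finite set of broadcast times in $[0,T)$ containing $0$. It is \emph{silent} if $0$ is its only broadcast time.
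\end{defn}

In \eqref{E-system}, the input of agent $i$ is the list of pairs $(|w_{ij}|,\Delta_{ij})$ over its neighbors. A history determines the control and the error through
\begin{equation}\label{E-error}
u=K\sum_\ell a_\ell\Delta_\ell,\qquad \dot e=Ae-Bu,\qquad e=0\text{ at each broadcast}.
\end{equation}
We write $HH'$ for the history $H$ followed by the time-shifted history $H'$. A \emph{truncation} of $H$ is its restriction to an initial interval.

\begin{defn}\label{D-rule}
A \emph{rule} with MIET $\tau>0$ is a set $\cR$ of histories, called permitted, such that
\begin{enumerate}
\item truncations of permitted histories are permitted;
\item if $S$ is silent and has length at most $\tau$, then $S\in\cR$ and $HS\in\cR$ for all $H\in\cR$.
\end{enumerate}
The rule is \emph{restartable} if $HH'\in\cR$ for all $H,H'\in\cR$. An \emph{execution} is a solution of \eqref{E-system} on some network in which the history of every agent, up to every finite time, is permitted.
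\end{defn}

Condition 2 says that an agent may broadcast at any moment, and is then never required to broadcast again before time $\tau$ has passed. In particular, it can remain isolated as long as we like, broadcasting at intervals of at most $\tau$. We call such an agent \emph{idle}; its $y_i$ is constant.

A trigger ``broadcast when $f$ becomes positive'' corresponds to the set of histories along which $f\le0$. This inequality is all that the usual Lyapunov proofs use. The rule is restartable if $f$ is time-invariant and its memory is reset at broadcasts. For a rule that is not restartable, our necessary conditions apply to every restartable rule contained in it.

\begin{defn}
A rule is \emph{uniformly bounded} if there are $c_0,c_1>0$ such that every execution with $V(0)\le c_0N$ satisfies $V(t)\le c_1N$ at all times. It \emph{achieves consensus} if $V(t)\to0$ in every execution on $[0,\infty)$ in which the network is uniformly jointly connected and each agent broadcasts infinitely often with bounded gaps.
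\end{defn}

The bound on the gaps may be arbitrarily large. Our problem is to determine which rules have these two properties.

\section{Main results}
For $Q>0$ and a history $H$ of length $T$, define
\begin{equation}\label{E-F}
D_Q=\sum_\ell a_\ell\Delta_\ell^TQBK\Delta_\ell,\qquad
F_Q(H)=\int_0^T\big(-2e^TQBu-D_Q\big)dt .
\end{equation}
An agent can compute $F_Q$ from its own history. The \emph{integral trigger} of $Q$ is the requirement that $F_Q$ never become positive. Let $J_Q(H)$ be the sum of $\|e(t-)\|_Q^2$ over the positive broadcast times and $t=T$. If $A^TQ+QA=0$, then $\frac{d}{dt}\|e\|_Q^2=-2e^TQBu$ between broadcasts, so
\begin{equation}\label{E-FJ}
F_Q(H)=J_Q(H)-\int_0^TD_Q\,dt .
\end{equation}
For an execution on $[0,T]$, the energy injected by the protocol is
\[
\cW_Q=V_Q(T)-V_Q(0)-\int_0^T\sum_i\delta_i^T(A^TQ+QA)\delta_i\,dt .
\]

\begin{lem}\label{L-balance}
If $H_i$ is the history of agent $i$, then $\cW_Q=\sum_iF_Q(H_i)$.
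\end{lem}
\begin{proof}
Since $\sum_i\sigma_iu_i=0$, we have $\dot\delta_i=A\delta_i+\sigma_iBu_i$. So $\cW_Q$ is the integral of
\[
2\sum_i\sigma_i\delta_i^TQBu_i=2\sum_ix_i^TQBu_i=2\sum_i\hat x_i^TQBu_i-2\sum_ie_i^TQBu_i .
\]
By symmetry of the weights,
\[
2\sum_i\hat x_i^TQBu_i=2\sum_{i,j}|w_{ij}|\hat z_i^TQBK(\hat z_j-\hat z_i)=-\sum_{i,j}|w_{ij}|\Delta_{ij}^TQBK\Delta_{ij}. \qedhere
\]
\end{proof}

One might hope that a positive $F_Q(H_i)$ is always compensated by the neighbors of $i$. The next theorem rules this out.

\begin{thm}\label{T-exact}
Let $A,B,K$ be arbitrary, $Q>0$ and $T>0$. For every rule $\cR$,
\[
\sup\Big\{\frac{\cW_Q}{N}:\text{executions on }[0,T]\Big\}=\sup\{F_Q(H):H\in\cR\text{ of length }T\}.
\]
\end{thm}
\begin{proof}
Lemma \ref{L-balance} gives ``$\le$''. For the converse fix $H\in\cR$. Let $\xi$ solve $\dot\xi=A\xi+Bu$, $\xi(0)=0$, with the control $u$ of $H$, and let $\hat\xi$ be its estimate under the broadcast times of $H$. Partition $[0,T)$ into finitely many intervals $I_k$ on which the input is $(a_{k\ell},e^{At}v_{k\ell})_\ell$ and $\hat\xi(t)=e^{At}\eta_k$. Let $r$ be the number of index pairs $(k,\ell)$. If $r=0$, a single isolated agent suffices. Otherwise label the standard basis of $\Z^r$ as $\epsilon_{k\ell}$, and define the additive map $\gamma:\Z^r\to\R^n$ by
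\[
\gamma(\epsilon_{k\ell})=v_{k\ell}+2\eta_k .
\]

Take agents $(\sigma,p)$ with $\sigma=\pm1$ and $p\in\{1,\dots,L\}^r$. Agent $(\sigma,p)$ has sign $\sigma$, starts at $x(0)=\sigma\gamma(p)$, and broadcasts at the times of $H$. During $I_k$, for each $\ell$, join $(+1,p)$ to $(-1,p+\epsilon_{k\ell})$ with weight $-a_{k\ell}$.

Some agents near the boundary of the box need, during $I_k$, a partner $(\sigma,p')$ outside the box. For each such missing edge, cut $I_k$ into pieces of length at most $\tau$, in a way independent of $L$. For each piece add one substitute agent with sign $\sigma$ and initial state $\eta_k+\sigma\gamma(p')$. It broadcasts at the start of its piece, is silent and carries only the missing edge during the piece, and is otherwise idle. Its history is permitted by Definition \ref{D-rule}. During its piece, its estimate is $\hat\xi(t)+\sigma e^{At}\gamma(p')$.

We claim that the state of $(\sigma,p)$ is $\xi(t)+\sigma e^{At}\gamma(p)$. With these states, both ends of an edge of type $(k,\ell)$ receive
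\[
-2\hat\xi(t)-e^{At}\gamma(p)+e^{At}\gamma(p+\epsilon_{k\ell})=e^{At}v_{k\ell}.
\]
So every agent $(\sigma,p)$ has history $H$ and control $u$. The claimed states therefore solve \eqref{E-system}, whose solution is unique once the weights and broadcast times are given.

We have constructed an execution with $2L^r$ agents of history $H$ and $O(L^{r-1})$ substitutes. The values of $F_Q$ for the substitutes lie in a finite set independent of $L$. By Lemma \ref{L-balance}, $\cW_Q/N\to F_Q(H)$ as $L\to\infty$.
\end{proof}

Next we show that the integral trigger can be implemented and gives consensus in the following standard situation.

\begin{assum}\label{A-lossless}
The pair $(A,B)$ is controllable, $A^TP+PA=0$ for a matrix $P>0$, and $K=B^TP$.
\end{assum}

Under this assumption the change of variables $x\mapsto P^{1/2}x$ makes $P=I$, $A$ skew-symmetric and $K=B^T$. We use these coordinates in proofs. Then $G(t)$ is a controllability Gramian: it is positive definite for $t>0$, strictly increasing and unbounded. For $0<\theta\le1$ define $\tau_\theta>0$ by
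\begin{equation}\label{E-tau}
d\,\lambda_{\max}(G(\tau_\theta))=\theta .
\end{equation}
Let $\cR^\theta$ consist of the histories all of whose truncations satisfy $J_P\le\theta\int D_P$. This is condition \eqref{E-intro}.

\begin{thm}\label{T-sufficient}
Under Assumption \ref{A-lossless}, $\cR^\theta$ is a uniformly bounded restartable rule with MIET $\tau_\theta$, and it achieves consensus if $\theta<1$. More generally, a rule achieves consensus if, for some $\theta<1$ and $c\ge0$, all its histories satisfy $J_P\le\theta\int D_P+c$.
\end{thm}
\begin{proof}
We have $D_P=\sum_\ell a_\ell\|B^T\Delta_\ell\|^2$, so $\|u\|^2\le dD_P$. For a silent history of length $t\le\tau_\theta$,
\[
\|e(t-)\|^2=\Big\|\int_0^te^{-As}Bu\,ds\Big\|^2\le\lambda_{\max}(G(t))\int_0^t\|u\|^2ds\le\theta\int_0^tD_P\,ds .
\]
Both $J_P$ and $\int D_P$ are additive under concatenation. Hence $\cR^\theta$ is a restartable rule with MIET $\tau_\theta$. Lemma \ref{L-balance} and \eqref{E-FJ} give $V(t)\le V(0)$.

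For the last statement, let $D_i$ be the function $D_P$ of agent $i$. Lemma \ref{L-balance} gives
\[
(1-\theta)\sum_i\int_0^\infty D_i\,dt\le V(0)+Nc .
\]
Thus $u_i$ and $\dot y_i$ are square integrable, and the oscillation of $y_i$ on intervals of any fixed length tends to zero. Since the gaps between broadcasts are bounded, $\hat y_i-y_i\to0$. If $|w_{ij}|\ge\varepsilon_0$ on an interval $I'\subset[t,t+T_0]$ of length $\varepsilon_0$, then, as $t\to\infty$,
\begin{align*}
\lambda_{\min}(G(\varepsilon_0))\|y_j(t)-y_i(t)\|^2&\le\int_{I'}\|B^Te^{As}(y_j(t)-y_i(t))\|^2ds\\
&\le\frac2{\varepsilon_0}\int_t^\infty D_i\,ds+o(1)\to0 .
\end{align*}
These edges form a connected graph for each $t$, so $V(t)\to0$.
\end{proof}

To implement $\cR^\theta$, an agent broadcasts at the first $t\ge t_k^i+\tau_\theta$ at which equality holds in \eqref{E-intro}, or after an arbitrarily long fixed timeout if that comes first.

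We turn to necessity. Theorem \ref{T-exact} shows that a violation of the integral trigger produces some growth of $V_Q$, but the relative growth may be tiny. To show that it contradicts every uniform bound, we first extract from such a bound a storage function, in the sense of \cite{W}, which is a sum over the agents.

\begin{lem}\label{L-storage}
Let $A$ be skew-symmetric, and let $\cR$ be restartable and uniformly bounded. There are $M\ge1$ and measurable functions $f_{+1},f_{-1}$ on $\R^n$ with
\begin{equation}\label{E-box}
\|y\|^2\le f_\sigma(y)\le M(1+\|y\|^2)
\end{equation}
and with the following property. For every nondegenerate centered Gaussian density $\varphi$, the functions $g_\sigma=f_\sigma*\varphi$ satisfy
\begin{equation}\label{E-monotone}
\sum_ig_{\sigma_i}(c+Uy_i(T))\le\sum_ig_{\sigma_i}(c+Uy_i(0))
\end{equation}
for all executions on any interval $[0,T]$, all $c\in\R^n$ and all $U\in\{e^{At}:t\in\R\}$.
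\end{lem}
\begin{proof}
\emph{Step 1.} Add to any execution $\lceil V(0)/c_0\rceil$ idle agents located at the mean of the $z_i$. This does not change $V$, so $V(T)\le c_1(2N+V(0)/c_0)$. The mean of the $y_i$ is constant and $e^{At}$ is orthogonal. Hence there is $M\ge1$ such that all executions satisfy
\begin{equation}\label{E-affine}
\sum_i\|y_i(T)\|^2\le M\sum_i(1+\|y_i(0)\|^2).
\end{equation}

\emph{Step 2.} Call a triple $(\sigma,y,t)\in\{\pm1\}\times\R^n\times[0,\infty)$ a \emph{position}. A \emph{move} is an execution of length $T>0$, shifted so that it starts at a time $t\ge0$. Its $i$th participant goes from the position $(\sigma_i,e^{-At}y_i(0),t)$ to the position $(\sigma_i,e^{-At}y_i(T),t+T)$. To a move associate the counting measure of its final positions minus that of its initial positions. We claim that some function $f(\sigma,y,t)$ with the bounds \eqref{E-box} satisfies $\int f\,d\nu\le0$ for the measure $\nu$ of every move.

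The functions with these bounds form a compact convex set in the product topology. So it is enough to treat finitely many measures $\nu_1,\dots,\nu_q$. Suppose that no $f$ works for them. Separate the compact convex set of vectors $(\int f\,d\nu_k)_k$ from the nonpositive orthant. This gives $\lambda_k\ge0$ such that $\nu=\sum_k\lambda_k\nu_k$ has $\min_f\int f\,d\nu>0$. After perturbing and rescaling, the $\lambda_k$ are integers. With $\nu=\nu^+-\nu^-$ the Jordan decomposition, the inequality reads
\begin{equation}\label{E-Farkas}
\int\|y\|^2d\nu^+>M\int(1+\|y\|^2)\,d\nu^- .
\end{equation}

Take $\lambda_k$ copies of the $k$th move. Let $\nu^{\rm in}$ and $\nu^{\rm out}$ count all their initial and final positions, so that $\nu^{\rm out}+\nu^-=\nu^{\rm in}+\nu^+$. At each position, match the units on the left with the units on the right. Every move advances time, so these matchings arrange the participants into chains, each leading from a unit of $\nu^-$ to a unit of $\nu^+$. Regard each chain as one agent, idle before the chain starts and after it ends. Its sign is constant, its state is continuous, and its history is permitted because $\cR$ is restartable. We obtain an execution for which \eqref{E-Farkas} contradicts \eqref{E-affine}. This proves the claim.

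\emph{Step 3.} The function $f$ need not be measurable. The abelian group $\R^n/\Z^n$ has an invariant mean on the space of all bounded functions \cite{Gr}. Applying it to periodizations gives a positive, translation-invariant linear functional $\mathcal I$ on all bounded compactly supported functions on $\R^n$. On continuous functions $\mathcal I$ is the Lebesgue integral, by uniqueness of Haar measure.

A single idle agent is a move, so $f(\sigma,y,t)$ is nonincreasing in $t$. Hence $\lim_{t\to\infty}\mathcal I(f(\sigma,\cdot,t)\psi)$ exists for all $\psi\in C_c(\R^n)$ and defines a positive functional. By the Riesz and Radon--Nikodym theorems it equals $\int f_\sigma\psi$ for a measurable $f_\sigma$ satisfying \eqref{E-box}.

Translates of executions are executions. So for all $c,x\in\R^n$ and $t\ge0$,
\[
\sum_if(\sigma_i,c+x+e^{-At}y_i(T),t+T)\le\sum_if(\sigma_i,c+x+e^{-At}y_i(0),t).
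\]
Multiply by $\psi(x)$, where $0\le\psi\in C_c(\R^n)$, and apply $\mathcal I$ in $x$. Move the translations onto $\psi$, and let $t\to\infty$ along a sequence with $e^{-At}\to U$. Since $\psi$ is uniformly continuous and $f$ is locally bounded uniformly in $t$, we obtain
\[
\sum_i\int f_{\sigma_i}(c+x+Uy_i(T))\psi(x)dx\le\sum_i\int f_{\sigma_i}(c+x+Uy_i(0))\psi(x)dx .
\]
Letting $\psi$ increase to $\varphi$ gives \eqref{E-monotone}.
\end{proof}

\begin{thm}\label{T-bounded}
Suppose that $A$ has no eigenvalue with negative real part, and let $B,K$ be arbitrary. For a restartable rule $\cR$ the following are equivalent.
\begin{enumerate}
\item $\cR$ is uniformly bounded.
\item For some $Q>0$ with $A^TQ+QA=0$, every execution satisfies $V_Q(t)\le V_Q(0)$.
\item For some $Q>0$ with $A^TQ+QA=0$, every $H\in\cR$ satisfies $F_Q(H)\le0$.
\end{enumerate}
\end{thm}
\begin{proof}
Statements 2 and 3 are equivalent by Theorem \ref{T-exact}, and 2 clearly implies 1. Assume 1. Considering two idle agents shows that $e^{At}$ is bounded for $t\ge0$. So $A$ is diagonalizable with imaginary eigenvalues, and after a change of coordinates it is skew-symmetric. We apply Lemma \ref{L-storage}.

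We first remove the dependence on $\sigma$. Take two agents with signs $+1,-1$, with $y_1(0)=0$ and $y_2(0)=v$, joined with weight $-d$ and silent for a time $T\le\tau$. By \eqref{E-y} and \eqref{E-monotone},
\[
g_{+1}(c+dUG(T)v)+g_{-1}(c+Uv-dUG(T)v)\le g_{+1}(c)+g_{-1}(c+Uv).
\]
Equality holds at $v=0$, so the derivatives in $v$ agree there. This gives $\nabla(g_{+1}-g_{-1})(c)^TUG(T)=0$. Divide by $T$ and let $T\to0$. It follows that $g_{+1}-g_{-1}$ is constant along the span $\cU$ of the ranges of the matrices $e^{At}BK$, $t\in\R$. In every execution $U(y_i(T)-y_i(0))\in\cU$, by \eqref{E-y}. Therefore \eqref{E-monotone} remains true with $g:=g_{+1}$ in place of every $g_{\sigma_i}$.

Let $\cC$ be the closed convex cone of symmetric matrices $Q$ such that
\begin{equation}\label{E-cone}
\sum_i y_i(T)^TU^TQUy_i(T)\le\sum_i y_i(0)^TU^TQUy_i(0)
\end{equation}
for all executions and all $U=e^{At}$. Suppose that $\cC$ contains no positive definite matrix. By separation there is $S\ge0$, $S\ne0$, with $\tr(SQ)\le0$ for all $Q\in\cC$. Normalize $\tr S=M(n+1)+1$.

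For $R\ge1$ and $0\le r\le1$, let $g^{R,r}$ be the convolution of $f_{+1}$ with the Gaussian density of covariance $R^2(I+rS)$. By \eqref{E-box},
\[
g^{R,1}(0)-g^{R,0}(0)\ge R^2\tr S-M(1+nR^2)\ge R^2 .
\]
The heat equation gives $\partial_rg^{R,r}(0)=\frac12R^2\,\tr(S\nabla^2g^{R,r}(0))$. So for some $r=r(R)$ the matrix $Q_R=\nabla^2g^{R,r}(0)$ satisfies $\tr(SQ_R)\ge2$.

Differentiating the Gaussian and using \eqref{E-box}, we get $|\partial^\alpha g^{R,r}(y)|\le CR^{2-|\alpha|}$ for $\|y\|\le R$ and $|\alpha|\le3$, with $C$ independent of $R$ and $r$. Thus $Q_R$ converges along a sequence $R\to\infty$ to some $Q$ with $\tr(SQ)\ge2$. Now fix an execution and $U$, and expand \eqref{E-monotone} for $g^{R,r}$, with $c=0$, about the origin. The constant terms cancel. The linear terms cancel because $\sum_iy_i$ is constant. The remainders are $O(1/R)$. In the limit we obtain \eqref{E-cone}. So $Q\in\cC$, which contradicts the choice of $S$.

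Hence $\cC$ contains some $Q_0>0$, and with it every $e^{A^Tt}Q_0e^{At}$. The long-time average $Q$ of these matrices is positive definite, belongs to $\cC$ and satisfies $A^TQ+QA=0$. For this $Q$, \eqref{E-cone} is statement 2.
\end{proof}

Theorem \ref{T-bounded} concerns bounds that are uniform in $N$. It still allows a more permissive rule to achieve consensus on each individual network. We now exclude this for single-input agents of order at least two. The idea is to repeat the execution of Theorem \ref{T-exact} forever. Between repetitions, an auxiliary group of agents helps to restore the initial configuration, and the restoration dissipates exactly the energy that has been gained.

In the next two lemmas, Assumption \ref{A-lossless} holds with $P=I$, $m=1$ and $n\ge2$, and $\tau>0$ is fixed. Put $b(s)=e^{-As}B$. By controllability and analyticity, the vectors $b(s)$ span $\R^n$ as $s$ ranges over any open interval. Also $b(s)^Tb'(s)=0$, and $b'(s)\ne0$ because $n\ge2$.

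A \emph{flex} of a configuration $y\in(\R^n)^N$ is a vector $v\in(\R^n)^N$ such that $b(s)^T(v_i-v_j)=0$ whenever $s\in(0,\tau)$ is a simple zero of $b(\cdot)^T(y_i-y_j)$. We call $y$ \emph{rigid} if every flex has the form $v_i=\kappa y_i+c$ with $\kappa\in\R$ and $c\in\R^n$. This is a variant of the parallel rigidity of frameworks \cite{Wh}. It is preserved by translations and dilations of $y$.

\begin{lem}\label{L-rigid}
There are a finite tuple $a$ of points of $\R^n$, not all equal, and an open ball $\cO$ centered at $0$, such that $a$ together with any finite tuple of points of $\cO$ is rigid.
\end{lem}
\begin{proof}
Choose $s_1,\dots,s_n\in(0,\tau)$ such that the $b(s_k)$ form a basis, and put $a_k=b'(s_k)$. The function $b(\cdot)^Ta_k$ has a simple zero at $s_k$. By the implicit function theorem, for $x$ in a small ball $\cO$ the function $b(\cdot)^T(a_k-x)$ has a simple zero $s_k(x)\in(0,\tau)$, depending smoothly on $x$, and the $b(s_k(x))$ form a basis. Moreover $\nabla s_k(0)=b(s_k)/\|b'(s_k)\|^2\ne0$.

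For $\alpha\in(\R^n)^n$ define a smooth map $v^\alpha:\cO\to\R^n$, linear in $\alpha$, by
\begin{equation}\label{E-pin}
b(s_k(x))^T(v^\alpha(x)-\alpha_k)=0,\qquad k=1,\dots,n .
\end{equation}
Each pair $x,x'\in\cO$ and each simple zero $s\in(0,\tau)$ of $b(\cdot)^T(x-x')$ give a linear condition on $\alpha$, namely
\begin{equation}\label{E-pair}
b(s)^T(v^\alpha(x)-v^\alpha(x'))=0 .
\end{equation}
Since $\alpha$ lies in a finite-dimensional space, finitely many of these conditions imply all of them. Let $a$ consist of $a_1,\dots,a_n$, the origin, and the points occurring in these finitely many conditions.

Consider a flex of $a$ together with further points of $\cO$, and let $\alpha_k$ be its value at $a_k$, $1\le k\le n$. By \eqref{E-pin}, its value at each remaining point $x$ is $v^\alpha(x)$. So $\alpha$ satisfies all the conditions \eqref{E-pair}.

Take $x'=x+\varepsilon h$ with $b(s)^Th=0$ and $b'(s)^Th\ne0$, and let $\varepsilon\to0$. We get $b(s)^TDv^\alpha(x)h=0$, where $Dv^\alpha$ is the Jacobian matrix. Such $h$ are dense in $b(s)^\perp$, so $b(s)$ is an eigenvector of $Dv^\alpha(x)^T$ for every $s\in(0,\tau)$. The eigenvalue is continuous in $s$ and has finitely many possible values, so it is constant. As the $b(s)$ span $\R^n$, we have $Dv^\alpha(x)=\kappa(x)I$. Given a coordinate $j$, choose a coordinate $i\ne j$. Then $\partial_j\kappa=\partial_j\partial_iv^\alpha_i=\partial_i\partial_jv_i^\alpha=0$. Hence $v^\alpha(x)=\kappa x+c$ with $\kappa,c$ constant.

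Finally, \eqref{E-pin} and $b(s_k(x))^T(a_k-x)=0$ give $b(s_k(x))^T(\alpha_k-\kappa a_k-c)=0$. The values $s_k(x)$ fill an interval, so $\alpha_k=\kappa a_k+c$.
\end{proof}

Suppose that all agents broadcast at time $t$ in the configuration $p=y(t)$, and stay silent during a \emph{window} of length $\tau$, with weights $w_{ij}(t+s)=\sigma_i\sigma_j\omega_{ij}(s)$. Every rule with MIET $\tau$ permits this. By \eqref{E-y}, the window ends exactly at $p+\Phi(U,p)\omega$, where $U=e^{-At}$ and
\[
(\Phi(U,p)\omega)_i=\int_0^\tau Ub(s)b(s)^TU^T\sum_{j\ne i}\omega_{ij}(s)(p_j-p_i)\,ds .
\]
The map $\Phi(U,p)$ is linear and takes values in $E=\{v\in(\R^n)^N:\sum_iv_i=0\}$. The next lemma says that windows can follow any path of rigid configurations along which the energy decreases, however slowly.

\begin{lem}\label{L-steer}
Let $\pi:[0,1]\to(\R^n)^N$ be a $C^1$ path of rigid configurations with $\pi'(r)\in E$ and $\langle\pi'(r),\pi(r)\rangle<0$ for all $r$. There are an integer $q\ge1$ and $\eta,\varepsilon>0$ with the following property. Let $0\le k<q$, and let $U,p,p'$ satisfy $p'-p\in E$ and
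\[
\|U-I\|<\eta,\qquad\|p-\pi(k/q)\|<\eta,\qquad\|p'-\pi((k+1)/q)\|<\eta .
\]
Then $p'=p+\Phi(U,p)\omega$ for some step functions $\omega_{ij}=\omega_{ji}$, $i\ne j$, with $\varepsilon\le\omega_{ij}\le d/N$.
\end{lem}
\begin{proof}
Fix $r$ and write $y=\pi(r)$ and $\Phi=\Phi(I,y)$. We claim that $\pi'(r)$ is an interior point, in $E$, of the convex cone $\{\Phi\omega:\omega\ge0\}$, where $\omega$ ranges over symmetric step functions. If not, there is a nonzero $v\in E$ with $\langle v,\Phi\omega\rangle\le0\le\langle v,\pi'(r)\rangle$ for all $\omega\ge0$. We have
\[
\langle v,\Phi\omega\rangle=-\sum_{i<j}\int_0^\tau\omega_{ij}(s)\,\big[b(s)^T(v_i-v_j)\big]\big[b(s)^T(y_i-y_j)\big]ds .
\]
So each product of the two brackets is nonnegative on $(0,\tau)$. At a simple zero the second bracket changes sign, so the first vanishes. Thus $v$ is a flex, and $v_i=\kappa y_i+c$. Since $v\in E$ is nonzero, $\kappa\ne0$ and the $y_i$ are not all equal. Nonnegativity of the products then forces $\kappa>0$. But then $\langle v,\pi'(r)\rangle=\kappa\langle\pi(r),\pi'(r)\rangle<0$, a contradiction.

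Let $\mathbf 1$ denote the weights identically equal to one. For small $\varepsilon'>0$ the point $\pi'(r)-\varepsilon'\Phi\mathbf 1$ is also interior to the cone. Hence $\pi'(r)$ is interior to a full-dimensional simplex in $E$ with vertices $\Phi\omega^l$, where all $\omega^l_{ij}\ge\varepsilon'$. With the $\omega^l$ fixed, this property survives small changes of $U$, of $y$ and of the point $\pi'(r)$ within $E$.

By compactness of $[0,1]$ there are $\eta_1,\varepsilon_1,C_1>0$, independent of $r$, with the following property. If $U$, $p$ and $v\in E$ are within $\eta_1$ of $I$, $\pi(r)$ and $\pi'(r)$ respectively, then $v=\Phi(U,p)\omega$ with $\varepsilon_1\le\omega_{ij}\le C_1$. Choose $q\ge NC_1/d$ so large that $q[\pi((k+1)/q)-\pi(k/q)]$ is within $\eta_1/2$ of $\pi'(k/q)$ for all $k$. Put $\eta=\eta_1/(4q)$ and $\varepsilon=\varepsilon_1/q$. Apply the property to $v=q(p'-p)$ and divide the weights by $q$.
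\end{proof}

\begin{thm}\label{T-consensus}
Let Assumption \ref{A-lossless} hold with $m=1$ and $n\ge2$. Every restartable rule that achieves consensus is contained in $\cR^1$.

More precisely, let $\cR$ be a restartable rule with $F_P(H)>0$ for some $H\in\cR$. Then there is an execution on $[0,\infty)$, on a finite uniformly jointly connected network and with bounded gaps between broadcasts, in which $V(t)\not\to0$. If in addition $\cR$ is invariant under multiplication of all $\Delta_\ell$ by a common positive constant, the execution can be chosen with $V$ unbounded.
\end{thm}
\begin{proof}
Take $P=I$ and let $\tau$ be the MIET of $\cR$. Theorem \ref{T-exact} gives an execution $\mathcal E$ on some interval $[0,T]$ with $V(T)>V(0)$. Put $X=y(0)$ and $Y=y(T)$. After a translation, $\sum_iX_i=\sum_iY_i=0$, and so $\|Y\|>\|X\|$.

Add agents with sign $+1$ whose $y$-coordinates are the points of the tuple $a$ from Lemma \ref{L-rigid}. Let $\bar a$ be their mean and $E_a=\sum_k\|a_k-\bar a\|^2>0$. Define a path from $(Y,a)$ to $(X,a)$ by
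\begin{gather*}
\pi(r)=\Big(Z(r),\ \big(\bar a+\rho(r)(a_k-\bar a)\big)_k\Big),\\
Z(r)=(1-r)Y+rX,\qquad \rho(r)=\Big(1+\frac{r(1-r)\|X-Y\|^2}{E_a}\Big)^{1/2}.
\end{gather*}
The sum of the components of $\pi(r)$ is constant, and
\[
\|\pi(r)\|^2=(1-r)\|Y\|^2+r\|X\|^2+\|a\|^2 .
\]
Hence $\langle\pi',\pi\rangle<0$. Up to a dilation about $\bar a$, the configuration $\pi(r)$ consists of $a$ and the points
\begin{equation}\label{E-points}
Z_i(r)/\rho(r)+(1-1/\rho(r))\bar a .
\end{equation}
Lemma \ref{L-rigid} remains true if $(a,\cO)$ is replaced by $(\Lambda a,\Lambda\cO)$ with $\Lambda>0$. After this replacement $\rho-1=O(\Lambda^{-2})$ and $\bar a=O(\Lambda)$, so the points \eqref{E-points} stay bounded as $\Lambda\to\infty$. We may therefore assume that they lie in $\cO$. Then every $\pi(r)$ is rigid. Let $q,\eta,\varepsilon$ be given by Lemma \ref{L-steer}.

By almost periodicity there are times $0=t_0<t_1<\cdots$, with gaps that are bounded above and at least $T+\tau$, such that $U_j=e^{-At_j}$ satisfies
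\[
\|U_j-I\|<\frac{\eta}{2(1+\|Y\|)} .
\]
We build the execution in cycles, starting from $y(0)=(X,a)$. Suppose that $j$ is a multiple of $q+1$ and $y(t_j)=(U_jX,a)$. The agents of $\mathcal E$ then have $z(t_j)=X$. Run $\mathcal E$ from time $t_j$ with the added agents idle. This leads to $(U_jY,a)$, which is within $\eta$ of $\pi(0)$. Next use $q$ windows, starting at $t_{j+1},\dots,t_{j+q}$. By Lemma \ref{L-steer} their weights can be chosen so that they end exactly at
\[
\pi(1/q),\ \dots,\ \pi((q-1)/q),\ (U_{j+q+1}X,a).
\]
All agents are idle at all other times. The next cycle can now begin at $t_{j+q+1}$.

Every history is a concatenation of permitted histories, so this is an execution. The gaps between broadcasts are at most $\max\{T,\tau\}$. The cycles have bounded length, and each contains an interval of length $\tau$ on which all $|w_{ij}|\ge\varepsilon$. So the network is uniformly jointly connected. At the start of every cycle $V$ has the same positive value. Hence $V(t)\not\to0$.

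Suppose finally that $\cR$ is scale invariant. Then dilating the $y_i$ about their mean maps executions to executions. Replace the last target of each cycle by its dilation about the mean by a fixed factor $1+\eta'$, with $\eta'>0$ so small that the target remains within $\eta$ of $\pi(1)$. Run each subsequent cycle in correspondingly dilated form. Then $V$ is multiplied by $(1+\eta')^2$ in every cycle.
\end{proof}

\begin{cor}\label{C-MIET}
Let Assumption \ref{A-lossless} hold, and let $\tau_1$ be given by \eqref{E-tau}. The largest MIET of a uniformly bounded rule is $\tau_1$. If $m=1$ and $n\ge2$, the supremum of the MIETs of rules that achieve consensus is also $\tau_1$. In both statements the rules need not be restartable.
\end{cor}
\begin{proof}
The lower bounds follow from Theorem \ref{T-sufficient}, since $\tau_\theta\to\tau_1$ as $\theta\to1$. Conversely, a rule with MIET $\tau$ contains the restartable rule formed by all concatenations of silent histories of length at most $\tau$. Let $v$ be an eigenvector of $G(\tau)$ for $\lambda=\lambda_{\max}(G(\tau))$. Let $H$ be the silent history of length $\tau$ with the single pair $(d,e^{At}v)$. Then $e(\tau-)=-d\lambda e^{A\tau}v$. If $Q>0$ and $A^TQ+QA=0$, then $\int_0^\tau D_Q\,dt=d\,v^TQG(\tau)v$, so
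\[
F_Q(H)=d\lambda(d\lambda-1)\|v\|_Q^2 .
\]
Theorem \ref{T-bounded}, respectively Theorem \ref{T-consensus}, gives $d\lambda\le1$, that is, $\tau\le\tau_1$.
\end{proof}

\section{Examples}
\emph{1) The trigger of \cite{CTC}.} Consider scalar integrators, $A=0$ and $B=K=1$. With a common constant $\beta>0$, this trigger permits the histories in which
\begin{equation}\label{E-CTC}
\int_{t_k}^te^2ds\le\beta\int_{t_k}^t(u^2+h)\,ds
\end{equation}
throughout each interval between broadcasts. Here $h>0$ and $\int_0^\infty h=1$. Since $e(s)^2\le(s-t_k)\int_{t_k}^su^2$, this is a rule with MIET $\sqrt{2\beta}$. We claim that it is uniformly bounded if and only if
\[
\beta\le\frac1{4d^2}.
\]
Indeed, \eqref{E-CTC} and $-2eu\le\beta^{-1/2}e^2+\beta^{1/2}u^2$ give $J_1\le2d\sqrt\beta\int D_1+\sqrt\beta$. If $2d\sqrt\beta\le1$, Lemma \ref{L-balance} yields $V(t)\le V(0)+N\sqrt\beta$.

Otherwise choose $\lambda$ with $\beta^{-1/2}<\lambda<2d$. Let a silent agent have one neighbor of weight $d$, with $u(t)=e^{\lambda t}$. Then $|e(t)|<\sqrt\beta\,u(t)$, while for large $T$
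\[
F_1=\frac{(e^{\lambda T}-1)^2}{\lambda^2}-\frac{e^{2\lambda T}-1}{2\lambda d}>0 .
\]
Both strict inequalities survive uniform approximation of $u$ by a step function on $[0,T]$. The resulting history belongs to the restartable rule obtained by deleting $h$ from \eqref{E-CTC}. By Theorem \ref{T-bounded}, neither that rule nor the larger rule \eqref{E-CTC} is uniformly bounded.

On individual inputs $\cR^1$ can wait arbitrarily longer. Take two neighbors of weight $d/2$ with constant signals $1$ and $-1+\varepsilon$. The trigger \eqref{E-CTC} without $h$ fires after time $\sqrt{3\beta}$, whereas $\cR^1$ waits for the time $D_1/u^2\ge2/(d\varepsilon^2)$.

\emph{2) Harmonic oscillators.} Let
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=K^T=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The eigenvalues of $G(t)$ are $(t\pm\sin t)/2$. By Corollary \ref{C-MIET}, a rule with MIET $\tau$ that achieves consensus exists if $\tau+|\sin\tau|<2/d$. None exists if $\tau+|\sin\tau|>2/d$.

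\emph{3) Antagonistic edges are needed.} For scalar integrators let $\psi(\Delta)=\frac32\Delta^2$ for $\Delta>0$ and $\psi(\Delta)=\frac12\Delta^2$ for $\Delta\le0$. Permit the histories all of whose truncations satisfy $J_1\le\int\sum_\ell a_\ell\psi(\Delta_\ell)$. This is a restartable rule with MIET $1/(2d)$. If all weights are nonnegative, then $\Delta_{ji}=-\Delta_{ij}$. Since $\psi(\Delta)+\psi(-\Delta)=2\Delta^2$, Lemma \ref{L-balance} gives $V(t)\le V(0)$ on all such networks. However, the rule permits a silence of length $3/(2d)$ under the single pair $(d,1)$, and this history has $F_1=3/4$. So Theorem \ref{T-bounded} would be false if only cooperative graphs were admitted.

\section{Conclusion}
We studied restartable triggering rules that use unlabeled relative information, have a positive MIET and allow early broadcasts, on switching signed graphs of bounded degree. For agents without stable modes, an explicit integral trigger characterizes the rules that are bounded uniformly over all networks. For controllable single-input lossless agents of order at least two with the passive gain, the same trigger is necessary for consensus itself, and it is sufficient after tightening by any factor below one. We do not know the corresponding characterization when only fixed graphs are admitted, or the exact condition for consensus of agents with several inputs.

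\end{document}
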